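# A Sharp Regularization Threshold for Heterogeneous Oscillator Ising Machines on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator Ising machine (OIM) settles on a spin configuration only if its regularization parameters make that configuration stable. Allibhoy, Montanari, Pasqualetti and Motter proposed drawing these parameters at random, with the aim of stabilizing ground states and nothing else. We determine the limits of this approach on antiferromagnetic Erdős–Rényi networks of any fixed mean degree $c>1$, for parameters that are constant in time and independent of the network. All results hold with high probability as the size $N$ grows. Ground states have a sharp stability threshold at $\frac12\sqrt{\log N/\log\log N}$. For a homogeneous parameter $m\to\infty$ at least a constant factor below the threshold, the best stable configuration misses the ground energy by $Nm^{-(8+o(1))m^2}$. Heterogeneity improves neither constant, because the lower bounds need only a fixed positive fraction of the parameters to be small. Moreover, positive parameters that stabilize a ground state also stabilize $2^{(1-o(1))N}$ configurations. The main step shows that every maximum cut has a node of nearly maximum degree with exactly half of its edges cut.

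## I. Introduction

Many hard optimization problems can be written as the minimization of an Ising Hamiltonian [1]. Oscillator Ising machines attack them with coupled oscillators whose phases are driven toward $0$ or $\pi$ by a regularization term [2]. Weak regularization can leave the optimal spin configurations unstable, while strong regularization stabilizes all configurations. The design question is whether a useful regime lies in between.

Allibhoy, Montanari, Pasqualetti and Motter [3] proved that it does for frustration-free networks, where small positive parameters stabilize exactly the ground states. For antiferromagnetic Erdős–Rényi networks they computed moments of the Hessian spectrum, with a conjectured conditional variance in the sparse case. From these moments and experiments on 50 nodes, they argued that a suitable distribution of random parameters should give the same selectivity. We show that no distribution does so on large networks of fixed mean degree $c>1$, and we find how close to the ground energy a stable configuration can be.

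*Related Work:* The dependence of stability on a homogeneous parameter was studied numerically in [4] and [5]. The experiments in [5], on dense graphs with 17 nodes, show that a maximum cut is often not the first configuration to become stable. The survey [6] gives further statistical evidence for heterogeneity, and [7] finds stability thresholds in a mean-field limit. To our knowledge, the threshold for the true ground states of a sparse random network was not known, even in order of magnitude.

Our one input on maximum cuts is that supercritical random graphs are far from bipartite [8], [9]. Adding random edges to control all nearly maximum cuts at once is an idea of Brightwell, Panagiotou and Steger [10], developed by Hoshen, Samotij and Zhukovskii [11]. Their high-probability rigidity theorems require the mean degree to diverge. Our Lemma 3 is a weaker statement in the same spirit that holds for every $c>1$. We combine it with the classical switching method, see e.g. [13]. The upper bound follows the degree decomposition with which Krivelevich and Sudakov [12] found the largest adjacency eigenvalue. Their theorem already implies stability above our threshold. The matching lower bound and the energy gap are new.

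*Statement of Contributions:* We consider fixed $c>1$ and time-independent parameters chosen independently of the network. We first show that all nearly optimal configurations contain high-degree nodes with zero local field (Theorem 1). We then prove matching lower and upper bounds on the excess energy of the best stable configuration (Theorem 2). These give the sharp threshold. They also show that, for large mean below the threshold, widening a uniform parameter distribution increases the excess energy. Finally, we prove that no such design with positive parameters is selective (Theorem 3), and that convergence to a ground state from uniformly random phases is exponentially unlikely (Theorem 4).

## II. Preliminaries

### A. Notation

Let $[N]=\{1,\dots,N\}$ and $\ell_N=\log N/\log\log N$. We write $\deg i$ for the degree of node $i$ and $\|\cdot\|$ for the spectral norm. An event holds *with high probability* (whp) if its probability tends to $1$ as $N\to\infty$. For a graph $K$ on $[N]$, $\mathbb P(K)$ is the probability that the random graph equals $K$.

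### B. The Ising Model on a Random Graph

Fix $c>1$. The random graph $G$ on $[N]$ contains each edge independently with probability $p=c/N$. We set $J_{ij}=-1$ on edges and $J_{ij}=0$ elsewhere. This is the network ensemble of [3] with $p_1=c/N$.

An edge $ij$ is *uncut* in $\sigma\in\{-1,1\}^N$ if $\sigma_i=\sigma_j$. If $u_G(\sigma)$ is the number of uncut edges, the Ising Hamiltonian is
$$\mathcal H(\sigma)=-\tfrac12\sum_{i,j}J_{ij}\sigma_i\sigma_j=2u_G(\sigma)-|E(G)|.$$
A star denotes the minimum over $\sigma$, as in $\mathcal H^*$ and $u_G^*$. The minimizers are the *ground states*, or maximum cuts.

We use two known facts.

- **(F1)** There is $\alpha=\alpha(c)\in(0,1)$ such that $u_G^*\ge\alpha N$ whp. This follows from [9, Theorem 1.1] for $c<2$, and by monotonicity for larger $c$.
- **(F2)** If adding or deleting an edge changes a graph parameter by at most $C$, then its variance is at most $C^2cN$. This follows from the Efron–Stein inequality [14].

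## III. Problem Formulation

Given $\mu\in\mathbb R^N_{\ge0}$, the OIM is the gradient system
$$\dot\theta_i=\sum_jJ_{ij}\sin(\theta_j-\theta_i)-\mu_i\sin(2\theta_i).\tag{1}$$
We identify $\sigma$ with the equilibrium $\theta\in\{0,\pi\}^N$ satisfying $\cos\theta_i=\sigma_i$.

As in [3], let $A_{ij}(\sigma)=J_{ij}\sigma_i\sigma_j$, which is $+1$ on cut edges and $-1$ on uncut edges. The *local field* is $d_i(\sigma)=\sum_jA_{ij}(\sigma)$. Flipping spin $i$ changes $u_G$ by $d_i$, so we call $\sigma$ a *local minimum* if all $d_i\ge0$. The Jacobian of (1) at $\sigma$ is $-H$, where
$$H(\sigma,\mu)=\operatorname{diag}(d_i+2\mu_i)-A,\qquad \psi^\top H\psi=\sum_{ij\in E(G)}A_{ij}(\psi_i-\psi_j)^2+2\sum_i\mu_i\psi_i^2.\tag{2}$$

We call $\sigma$ *stable* if $H\succ0$ and *unstable* if $\lambda_{\min}(H)<0$. The *stability gap* is
$$\Gamma(G,\mu)=\min\{\mathcal H(\sigma)-\mathcal H^*:\ H(\sigma,\mu)\succeq0\},$$
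with $\min\emptyset=\infty$. It is positive exactly when every ground state is unstable. Our upper bounds on $\Gamma$ are attained with $H\succ0$, so the treatment of marginal equilibria does not matter.

Lower bounds on $\Gamma$ are delicate because different ground states can behave very differently.

**Example 1.** Take $k$ triangles sharing one node, with all $\mu_i=m$. A ground state leaves one edge of each triangle uncut. If all these edges meet the center, Lemma 1 below shows that the state is unstable whenever $2m(m+2)<k$. If none does, the state is stable for all $m>1$. Thus frustration and high degrees together do not imply $\Gamma>0$. △

We call $\mu$ *oblivious* if it is a deterministic or random vector independent of $G$. Its law may depend on $N$, and its entries may be dependent. This includes the independently sampled parameters of [3].

**Problem 1.** For oblivious $\mu$:

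1. Determine how small $\Gamma$ can be at a given regularization strength.
2. Decide whether a ground state can be stable while the suboptimal configurations are not.

## IV. Signed Graphs and Balanced Hubs

In this section we reduce instability to a combinatorial property. A node $v$ is *balanced* in $\sigma$ if $d_v(\sigma)=0$. This depends only on the spins of its neighbors.

**Lemma 1** *(Local stability tests).*

1. If every $\mu_i$ exceeds the number of uncut edges at $i$, then $\sigma$ is stable.
2. Let $v$ be balanced with degree $2k$, and suppose each neighbor $j$ has $\deg j\le R$ and $\mu_j\le m$. If $2\mu_v(m+R)<k$, then $\sigma$ is unstable.

*Proof.* For 1, drop the cut edges from (2) and use $(\psi_i-\psi_j)^2\le2\psi_i^2+2\psi_j^2$ on the others.

For 2, let $\psi_v=1$, let $\psi_j=sA_{vj}$ for neighbors $j$, and let $\psi$ vanish elsewhere. By Gershgorin's theorem, the block of $H$ indexed by the neighbors has eigenvalues at most $2m+2R$. Hence
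$$\psi^\top H\psi\le2\mu_v-4ks+4k(m+R)s^2.$$
At $s=1/(2m+2R)$ the right side is $2\mu_v-k/(m+R)<0$. ∎

Fix a set $B\subseteq[N]$, which will be the weakly regularized nodes, and integers with $2k>R\ge3$.

- A node is *ordinary* if it lies in $B$ and has degree in $[3,R]$.
- A *joint* is a node of $B$ of degree $2$ whose neighbors are ordinary.
- A *hub* is a node of $B$ of degree $2k$ whose neighbors are ordinary.

We want to show that avoiding balanced hubs costs energy, so we penalize them. Define
$$\phi_G(\sigma)=u_G(\sigma)+\#\{\text{hubs balanced in }\sigma\},\qquad\Phi(G)=\phi_G^*-u_G^*.$$
We call $\sigma$ *optimal* if $\phi_G(\sigma)=\phi_G^*$ and *almost optimal* if $\phi_G(\sigma)\le\phi_G^*+1$. In Sections IV and V these terms always refer to the penalized cost.

A hub is *locked* if it is balanced in every optimal configuration. A joint is *locked* if it is balanced in every almost optimal configuration. Let $Z(G)$ count the locked hubs and $X(G)$ the locked joints.

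**Lemma 2** *(Cost of avoiding balanced hubs).* We have $\Phi(G)\ge Z(G)$. Every $\sigma$ with $\mathcal H(\sigma)-\mathcal H^*<2\Phi(G)$ has a balanced hub.

*Proof.* An optimal $\tau$ satisfies $\phi_G^*\ge u_G(\tau)+Z(G)\ge u_G^*+Z(G)$. The condition on $\sigma$ says that $u_G(\sigma)<\phi_G^*$, and therefore $u_G(\sigma)<\phi_G(\sigma)$. ∎

## V. Ensembles of Sparse Networks

We bound $\Phi$ from below using two operations on graphs. The first creates a locked joint, and the second merges $k$ locked joints into a locked hub. In Sections V-A and V-B, $\beta\in(0,1]$ is fixed and $B$ is any deterministic set with $|B|\ge\beta N$. All estimates are uniform in $B$.

### A. Adding Random Edges

For an integer $r\ge3$, set $R=2r+1$. A tuple $\xi=(x_1,y_1,\dots,x_r,y_r)\in[N]^{2r}$ is *good* for $G$ if:

- **(a)** its entries are distinct, and neither they nor their neighbors have degree at least $2k-1$;
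- **(b)** every configuration $\tau$ satisfies $\phi_G(\tau)+\#\{j:\tau_{x_j}=\tau_{y_j}\}\ge\phi_G^*+3$.

Under (a), adding one edge at each entry neither raises its degree to $2k$ nor affects any existing node of degree $2k$ or its neighbors.

**Lemma 3** *(Most tuples are good).* For every $\eta>0$ there are $r$, $k_0>r$ and $N_0$ such that, for $k\ge k_0$ and $N\ge N_0$, a uniform tuple independent of $G$ is good with probability at least $1-\eta$.

*Proof.* The degree condition in (a) excludes at most $\sum_i\deg i\,(\deg i+1)/(2k-1)$ nodes. Thus (a) fails with probability at most
$$\frac{2r^2}{N}+\frac{2r(c^2+2c)}{2k-1}.\tag{3}$$

Let $G^+$ be $G$ with the edges $x_jy_j$ added. Let $\mathcal D$ be the event that (a) holds, none of these edges is in $G$, $u^*_{G^+}\ge\alpha N$, and $2|E(G^+)|\le(c+\alpha)N$. By (F1) and (F2), $\mathcal D$ fails with probability at most (3) plus a term $o(1)$ that does not depend on $k$.

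On $\mathcal D$, the graphs $G$ and $G^+$ have the same hubs with the same neighborhoods. The left side of (b) is then $\phi_{G^+}(\tau)$.

Fix an optimal configuration $\tau^K$ for every graph $K$. If $\tau^{G^+}$ leaves at least three new edges uncut, then
$$\phi^*_{G^+}\ge\phi_G(\tau^{G^+})+3\ge\phi_G^*+3,$$
and (b) holds.

We count the remaining outcomes in $\mathcal D$ according to $K=G^+$. This graph has at most $(c+\alpha)N$ oriented edges, of which at most $(c-\alpha)N$ are cut by $\tau^K$. So at most $r^2(c+\alpha)^2(c-\alpha)^{r-2}N^r$ tuples of oriented edges contain fewer than three uncut edges. The pair $(K,\xi)$ determines the outcome $(G,\xi)$, whose probability is
$$\mathbb P(K)\Big(\frac{1-p}{p}\Big)^rN^{-2r}\le\mathbb P(K)(cN)^{-r}.$$
Summing over $K$ gives
$$\mathbb P(\mathcal D\text{ holds and (b) fails})\le4r^2(1-\alpha/c)^{r-2}.$$
Now choose $r$, then $k_0$, then $N_0$ sufficiently large. ∎

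### B. Creating Locked Joints and Hubs

**Lemma 4** *(Planting a locked joint).* Take $\eta,r,k_0$ as in Lemma 3. There is $C=C(c,\beta,r)\ge1$ such that, for all large $N$, all $k\ge k_0$ and all integers $z$,
$$\mathbb P(\Phi<z)\le3\eta+\frac CN\,\mathbb E\big[X\mathbf 1_{\{Z\le z\}}\big].$$

*Proof.* Put $\kappa=e^{-c}\beta/4$. Let $\mathcal E$ be the set of graphs for which $\Phi<z$, at least half of all tuples are good, and $B$ contains at least $2\kappa N$ isolated nodes. Lemma 3, Markov's inequality and (F2) give $\mathbb P(\Phi<z)\le\mathbb P(\mathcal E)+3\eta$.

*The operation.* For $G\in\mathcal E$, fix an optimal $\sigma$. Choose a good tuple $\xi$ and distinct isolated nodes $v,v_+,v_-,w_1,\dots,w_r\in B$ outside $\xi$. There are at least $\frac12N^{2r}(\kappa N)^{r+3}$ choices. Form $G'$ by adding $3r+2$ edges:

- join $v$ to $v_+$ and $v_-$;
- join each $x_j$ to the node $v_\pm$ with sign $-\sigma_{x_j}$;
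- join each $w_j$ to $y_j$ and to the node $v_\pm$ with sign $\sigma_{y_j}$.

The formerly isolated nodes now have degree at most $R<2k$. With (a), this shows that the hubs and their neighborhoods are unchanged. Hence $\phi_{G'}(\tau)$ is $\phi_G(\tau)$ plus the number of uncut new edges.

*The node $v$ is a locked joint.* Modify $\sigma$ by giving $v_\pm$ the spin $\pm1$ and $w_j$ the spin $-\sigma_{y_j}$. Call the result $\sigma'$. It has the same cost as $\sigma$ in $G$, and it cuts every new edge except one at $v$. Thus
$$\phi^*_{G'}\le\phi_G^*+1.\tag{4}$$

Now let $\tau$ give $v_+$ and $v_-$ the same spin $s$. If all three new edges with index $j$ are cut, then $\tau_{x_j}=\tau_{w_j}=-s$ and $\tau_{y_j}=s$. So every $j$ with $\tau_{x_j}=\tau_{y_j}$ contributes an uncut new edge. By (b),
$$\tau_{v_+}=\tau_{v_-}\quad\Longrightarrow\quad\phi_{G'}(\tau)\ge\phi_G^*+3.\tag{5}$$
By (4) and (5), $v$ is balanced in every almost optimal configuration of $G'$.

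To check the degrees, start from $\sigma'$ and give $v_+$ the spin $-1$ and $v$ the spin $+1$. The cost is $\phi_G^*+\deg v_+-1$, so (5) gives $\deg v_+\ge4$. The same argument applies to $v_-$. Both nodes are therefore ordinary, and $v$ is a locked joint.

Also $u^*_{G'}\ge u_G^*$, so (4) and Lemma 2 give $Z(G')\le\Phi(G')\le\Phi(G)+1\le z$.

*Counting.* Given $G'$, there are at most $X(G')$ choices of $v$ and two choices of $(v_+,v_-)$. The $x_j$ and $w_j$ are among the other $2r$ neighbors of $v_+$ and $v_-$, which leaves at most $(2r)^{2r}$ choices. These data determine the $y_j$ and $G$. Since $\mathbb P(G')\ge N^{-3r-2}\mathbb P(G)$, double counting yields
$$\tfrac12\kappa^{r+3}N\,\mathbb P(\mathcal E)\le2(2r)^{2r}\,\mathbb E\big[X\mathbf 1_{\{Z\le z\}}\big].\qquad∎$$

The next operation leaves the optimal configurations unchanged outside the merged nodes. This is what allows $k$ to grow with $N$.

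**Lemma 5** *(Merging locked joints).* If $\delta>0$ and $4Rk\le\delta N$, then for every integer $z\ge0$,
$$\mathbb P(X\ge\delta N,\ Z\le z)\le\frac{(z+1)(2k)!}{\delta^kN}.$$

*Proof.* Suppose $X(G)\ge\delta N$. A joint shares a neighbor with fewer than $2R$ joints, counting itself. So there are at least $(\delta N/2)^k$ ordered tuples $(v_1,\dots,v_k)$ of locked joints with disjoint neighborhoods. Form $G'$ by moving all their edges to $v_1$, leaving $v_2,\dots,v_k$ isolated.

Only the $v_i$ change degree, so the ordinary nodes are unchanged. A node of degree $2k$ in $G$ is not ordinary, and hence is not adjacent to a joint. It follows that the hubs of $G'$ are $v_1$ and the hubs of $G$, the latter with unchanged neighborhoods.

Given $\sigma$, let $\bar\sigma$ be obtained by giving every $v_i$ the spin $\sigma_{v_1}$. Then
$$\phi_{G'}(\sigma)=\phi_G(\bar\sigma)+\mathbf 1\{v_1\text{ is balanced in }\sigma\text{ as a node of }G'\}.$$
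If $\bar\sigma$ is almost optimal for $G$, then all $k$ joints are balanced and the indicator equals $1$. Otherwise $\phi_{G'}(\sigma)\ge\phi_G^*+2$.

If $\sigma$ is optimal for $G$, then so is $\bar\sigma$, because the $v_i$ are balanced, pairwise nonadjacent, and not adjacent to hubs. Consequently $\phi^*_{G'}=\phi^*_G+1$, and the optimal configurations of $G$ and $G'$ have the same restrictions to $[N]\setminus\{v_1,\dots,v_k\}$. Thus $v_1$ is a locked hub, and $Z(G')=Z(G)+1$.

Conversely, suppose $Z(G')=j+1$. To undo the operation we choose a locked hub, $k-1$ isolated nodes in order, and an ordered partition of the hub's edges into pairs. There are at most $(j+1)N^{k-1}(2k)!/2^k$ choices. The two graphs have equally many edges, so they have equal probability. Therefore
$$\mathbb P(X\ge\delta N,\ Z=j)\le\frac{(j+1)(2k)!}{\delta^kN}\,\mathbb P(Z=j+1).$$
Sum over $0\le j\le z$. ∎

**Theorem 1** *(Balanced hubs are unavoidable).* Fix $c>1$, $\beta\in(0,1]$ and $\eta\in(0,1)$. There are $R,k_0,N_0$ and $\gamma\in(0,1)$ such that the following hold for any deterministic $B$ with $|B|\ge\beta N$.

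1. For all $k\ge k_0$ and $N\ge N_0$, with probability at least $1-\eta$,
$$\Phi(G)\ge\Big\lfloor\frac{\gamma^kN}{(2k)!}\Big\rfloor .$$
2. For each fixed $k\ge k_0$, whp $2\Phi(G)\ge\gamma^kN/(2k)!$.

*Proof.* Apply Lemma 4 with $\eta/5$. Set $\delta=\eta/(5C)$, $\gamma=\delta^2/2$ and $z=\lfloor\gamma^kN/(2k)!\rfloor$. We may assume $z\ge1$. Then $k\le\log_2N$, so Lemma 5 applies for large $N$. Since $X\le N$ and $z+1\le2z$,
$$\mathbb P(\Phi<z)\le\frac{3\eta}5+C\delta+C\,\frac{(z+1)(2k)!}{\delta^kN}\le\frac{4\eta}5+2C\Big(\frac\delta2\Big)^k\le\eta .$$

For 2, fix $\sigma$ and add or delete one edge. The property of being a balanced hub can change only at the two endpoints, and at neighbors of an endpoint that has degree at most $R$ in one of the two graphs. These are at most $2R+2$ nodes. Hence $\Phi$ changes by at most $2R+4$, and (F2) gives $\operatorname{Var}\Phi=O(N)$. Part 1 then implies $\mathbb E\Phi\ge\gamma^kN/(2k)!-O(\sqrt N)$, and Chebyshev's inequality finishes the proof. ∎

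Take $B=[N]$ and $2k\sim(1-\varepsilon/2)\ell_N$. By Lemma 2, whp every maximum cut has a balanced node of degree at least $(1-\varepsilon)\ell_N$. This is best possible, since the maximum degree is whp $(1+o(1))\ell_N$.

### C. Clusters of High-Degree Nodes

For the upper bound we will cut all edges near exceptional nodes. Given an integer $t\ge2$ and a deterministic set $S$, call a node *heavy* if it lies in $S$ or has degree greater than $t$. Let $F_{t,S}$ be the graph formed by the edges with a heavy endpoint, without isolated nodes. Write $F_t=F_{t,\emptyset}$.

**Lemma 6** *(Heavy edges form small trees).*

1. With $q=|S|/N+c^{t-1}/(t-1)!$, the probability that $F_{t,S}$ contains a cycle is at most $\sum_{j\ge3}(2c\sqrt q)^j$.
2. The expected number of tree components of $F_t$ with $s$ nodes is at most $N(8c/t)^s$.

*Proof.* For 1, assume $q\le1$ and consider a shortest cycle of $F_{t,S}$, of length $j$. At least $j/2$ of its nodes are heavy. None of these lies on a chord, since the chord would belong to $F_{t,S}$. So each heavy node either lies in $S$ or has at least $t-1$ neighbors off the cycle.

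For a prescribed cycle, the latter events are independent of one another and of the cycle's edges. Each has probability at most $c^{t-1}/(t-1)!$. Summing over node sequences and heavy positions gives at most $N^jp^j2^jq^{j/2}$.

For 2, consider a tree component with $s$ nodes, $\nu$ of them heavy. It contains every edge at its heavy nodes, so $\nu(t+1)\le(s-1)+(\nu-1)$. Thus $\nu\le s/t$.

Root the tree at its least heavy node. Every other heavy node has at most $s$ possible parents, and every nonheavy node has a heavy parent. Given the node set and its heavy subset, there are therefore at most $s^\nu\nu^{s-\nu}\le s^st^{-(1-1/t)s}$ trees. The expectation is at most
$$\binom Ns2^ss^st^{-(1-1/t)s}p^{s-1}\le N\Big(\frac{2ec\,t^{1/t}}t\Big)^s\le N\Big(\frac{8c}t\Big)^s.\qquad∎$$

### D. The Stability Gap

We can now answer the first part of Problem 1.

**Theorem 2** *(Sharp stability gap).* Fix $c>1$, $\beta\in(0,1]$ and $\varepsilon\in(0,1)$.

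1. Let $m=m_N\to\infty$. If $\mu$ is oblivious and whp has at least $\beta N$ entries at most $m$, then whp
$$\Gamma(G,\mu)\ge\big\lfloor Nm^{-(8+\varepsilon)m^2}\big\rfloor .$$
2. Under the same hypothesis on $\mu$ with $m$ constant, there is $\delta=\delta(c,\beta,m)>0$ such that whp $\Gamma(G,\mu)\ge\delta N$.
3. Let $m=m_N\to\infty$. If all $\mu_i\ge m$, then whp some stable $\sigma$ satisfies
$$\mathcal H(\sigma)-\mathcal H^*\le Nm^{-(8-\varepsilon)m^2}.$$

*Proof.* *Lower bounds.* Condition on $\mu$ and let $B=\{i:\mu_i\le m\}$. Fix $\eta$, take the constants of Theorem 1, and set
$$k=\max\{k_0,\lfloor2m(m+R)\rfloor+1\}.$$
By Lemma 1, any configuration with a balanced hub is unstable. Lemma 2 then gives $\Gamma\ge2\Phi$. For constant $m$, part 2 follows from Theorem 1(2). If $m\to\infty$, then
$$\log\big((2k)!/\gamma^k\big)=(8+o(1))m^2\log m.$$
Since $\eta$ is arbitrary, part 1 follows from Theorem 1(1).

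*The exceptional set.* For part 3, put
$$t_0=\lceil\sqrt m\,\rceil,\qquad t_1=\lceil m^2/\log m\rceil,\qquad Q=(4-\varepsilon/4)m^2.$$
By Lemma 6, the event $\mathcal A$ that $F_{t_0}$ is a forest holds whp. Note that $F_{t_1}\subseteq F_{t_0}$. Let $T$ be the union of those components of $F_{t_0}$ that contain a component of $F_{t_1}$ with more than $Q$ nodes. Let $W$ be its node set.

Treating separately the components of $T$ with more than $Q^2$ nodes, Lemma 6 gives
$$\mathbb E\big[|W|\mathbf 1_{\mathcal A}\big]\le N\sum_{s>Q^2}s\Big(\frac{8c}{t_0}\Big)^s+NQ^2\sum_{s>Q}\Big(\frac{8c}{t_1}\Big)^s\le Nm^{-(8-\varepsilon/2-o(1))m^2}.$$
By Markov's inequality, whp
$$2t_0|W|\le Nm^{-(8-\varepsilon)m^2}.\tag{6}$$

*The configuration.* Assign spins on $W$ that cut every edge of the forest $T$. Let $\sigma$ minimize $u_G$ among all extensions of this assignment.

An edge that meets $W$ but is not in $T$ lies outside $F_{t_0}$, so both its endpoints have degree at most $t_0$. There are at most $t_0|W|$ such edges. Comparing with the extension that follows a ground state outside $W$ gives $u_G(\sigma)\le u_G^*+t_0|W|$. With (6), this is the claimed energy bound.

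*Stability.* The edges of $T$ contribute nonnegatively to (2), so we may discard them. In the remaining graph, local fields are nonnegative outside $W$ by minimality, and at least $-t_0$ on $W$. Split its signed adjacency matrix into three parts.

- Edges outside $F_{t_0}$ form a graph of maximum degree at most $t_0$. Its norm is at most $t_0$.
- Edges in $F_{t_0}\setminus F_{t_1}$ form a forest of maximum degree at most $t_1$. Orienting them toward roots writes the matrix as $P+P^\top$, where $P$ has at most one nonzero entry per row and $t_1$ per column. The norm is at most $2\sqrt{t_1}$.
- Edges in $F_{t_1}\setminus T$ form trees with at most $Q$ nodes. Each tree has a symmetric spectrum whose squares sum to at most $2Q$. The norm is at most $\sqrt Q$.

Therefore, for large $m$,
$$\lambda_{\min}(H(\sigma,\mu))\ge2m-2t_0-2\sqrt{t_1}-\sqrt Q>0.\qquad∎\tag{7}$$

## VI. Design Principles for Ising Machines

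We now draw the consequences for parameter design, still with $c>1$ fixed. The first is that heterogeneity cannot lower the threshold.

**Corollary 1** *(Threshold for ground states).* Let $m=a\sqrt{\ell_N}$ with $a>0$ fixed.

1. If $a<\frac12$ and an oblivious $\mu$ has a fixed positive fraction of entries at most $m$, then whp $\Gamma\ge N^{1-4a^2-o(1)}$. If all $\mu_i=m$, then whp $\Gamma=N^{1-4a^2+o(1)}$.
2. If $a>\frac12$ and all $\mu_i\ge m$, then whp every local minimum, and so every ground state, is stable.

*Proof.* Since $m^{8m^2}=N^{4a^2+o(1)}$, part 1 follows from Theorem 2. In part 2, the right side of (6) tends to zero for small $\varepsilon$, so $W$ is whp empty. The proof of (7) then uses only that all $d_i\ge0$. ∎

Suppose an oblivious $\mu$ has average at most $(\frac12-\varepsilon)\sqrt{\ell_N}$. By Markov's inequality, a positive fraction of its entries are at most $\frac{1-\varepsilon}2\sqrt{\ell_N}$. So whp it stabilizes no ground state, however the regularization is distributed.

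For the uniform distributions used in [3], heterogeneity makes the gap larger.

**Corollary 2** *(Cost of heterogeneity).* Fix $\rho\in[0,1)$ and let $m\to\infty$ with $m\le\frac13\sqrt{\ell_N}$. If the $\mu_i$ are independent samples from $\mathcal U[(1-\rho)m,(1+\rho)m]$, independent of $G$, then whp
$$\Gamma=N\exp\big(-(8+o(1))(1-\rho)^2m^2\log m\big).$$

*Proof.* All entries are at least $(1-\rho)m$. For each $\varepsilon>0$, whp a fixed positive fraction are at most $(1-\rho+\varepsilon)m$. Apply parts 3 and 1 of Theorem 2. For small $\varepsilon$ the lower bound tends to infinity, so the floor is immaterial. ∎

The next theorem answers the second part of Problem 1. It places no restriction on the size of the parameters.

**Theorem 3** *(No oblivious design is selective).* Fix $\varepsilon>0$ and let $\mu\in\mathbb R_{>0}^N$ be oblivious. Whp at least one of the following holds.

1. Every ground state is unstable.
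2. There are a set $U$ with $\sum_{i\in U}(1+\deg i)\le\varepsilon N$ and an assignment of spins on $U$, all of whose extensions are stable.

*Proof.* Fix $\eta>0$ and a large integer $t$. Condition on $\mu$ and let $S=\{i:\mu_i\le t\}$. If $|S|\ge N/t^2$, the first alternative holds whp by Theorem 2(2).

Otherwise let $F=F_{t,S}$, with node set $U$. The third moment of a degree is bounded, so
$$\mathbb E|E(F)|\le c|S|+N\,\mathbb E[(\deg1)^3]/t^2=O(N/t^2).$$
Each node of $U$ has at most $t$ edges outside $F$. Thus $\sum_{i\in U}(1+\deg i)\le(2t+4)|E(F)|$, which has mean $O(N/t)$. By Lemma 6 and Markov's inequality, if $t=t(c,\varepsilon,\eta)$ is large, then with probability at least $1-\eta$ the graph $F$ is a forest and this sum is at most $\varepsilon N$.

Choose spins on $U$ that cut every edge of $F$. In any extension, an endpoint $i$ of an uncut edge satisfies $\deg i\le t<\mu_i$. Lemma 1(1) gives stability. Since $\eta$ is arbitrary, the result follows. ∎

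In the second alternative at least $2^{(1-\varepsilon)N}$ configurations are stable. Every configuration, including the one of maximum energy, is within Hamming distance $\varepsilon N$ and energy $2\varepsilon N$ of a stable one.

The theorem fails for $c<1$. There $G$ is a forest with probability bounded away from zero, and [3, Theorem 1] provides a selective design on that event.

**Theorem 4** *(Convergence is exponentially unlikely).* There is $\delta=\delta(c)>0$ such that, for every oblivious $\mu\in\mathbb R^N_{\ge0}$, the following holds whp over $(G,\mu)$. From uniformly random initial phases, (1) converges to a spin configuration with $\mathcal H(\sigma)<\mathcal H^*+\delta N$ with probability at most $e^{-\delta N}$.

*Proof.* Condition on $\mu$. If at least half of its entries are at most $2$, then by Theorem 2(2) whp all the configurations in question are unstable, provided $\delta$ is small. An equilibrium whose Jacobian has a positive eigenvalue attracts a set of measure zero, by the center-stable manifold theorem [15]. So the probability is zero.

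Otherwise, by (F2), whp at least $\kappa N$ components of $G$ are single edges with both parameters greater than $2$, where $\kappa=ce^{-2c}/10$. For an endpoint of such an edge, the arc $[-\pi/4,\pi/4]$ is forward invariant, because $\pm\dot\theta_i\le1-\mu_i<0$ at $\theta_i=\pm\pi/4$.

Both endpoints start in this arc with probability $1/16$, independently across edges. Each such edge is uncut in any limiting spin configuration and adds $2$ to its excess energy. By Chernoff's bound there are at least $\kappa N/32$ of them, except with probability $e^{-\kappa N/128}$. ∎

Parameters that depend on the network can escape these bounds. Since $\Gamma$ is nonincreasing in each $\mu_i$, the lower bounds of Theorem 2 still hold for any network-dependent $\mu$ with $\max_i\mu_i\le m$. A bounded *average*, however, suffices if the parameters grow linearly with the degree.

**Corollary 3** *(Degree-dependent parameters).* Let $\mu_i=f(\deg i)$ for a fixed function $f\ge0$. If $f(d)=o(d)$, then whp $\Gamma\ge\delta N$ for some $\delta=\delta(c,f)>0$. If $f(d)>d/2$ for all $d$, then every local minimum is stable.

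*Proof.* Apply Theorem 1 with $B=[N]$ and $\eta=\frac12$, and let $m=\max_{d\le R}f(d)$. If $f(d)=o(d)$, some fixed $k\ge k_0$ satisfies $2f(2k)(m+R)<k$. Lemmas 1 and 2 give $\Gamma\ge2\Phi$, and Theorem 1(2) applies. If $f(d)>d/2$, the Hessian at a local minimum has positive diagonal and is strictly diagonally dominant. ∎

## VII. Conclusion

On antiferromagnetic Erdős–Rényi networks of fixed mean degree $c>1$, the stability of ground states under oblivious regularization is decided by rare balanced nodes of high degree. They set the threshold $\frac12\sqrt{\log N/\log\log N}$ and the gap $Nm^{-(8+o(1))m^2}$ below it. As a result, the frustration-free guarantee of [3] does not extend to this ensemble under any oblivious choice of positive parameters.

These results are asymptotic, and the threshold grows very slowly. They do not conflict with the spectral moments in [3], which are insensitive to rare nodes, or with benefits observed on 50 nodes. They also do not cover noise, time-varying parameters, or rounding of nonbinary equilibria. It remains open whether parameters computed from local neighborhoods can stabilize the ground states of this ensemble without stabilizing exponentially many configurations of extensively higher energy.
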